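# A Single-Monomial Proof of the FourierSAT Reduction for Hybrid Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous local search for Boolean satisfiability rests on a theorem of Kyrillidis, Shrivastava, Vardi and Zhang: a conjunction of $m$ constraints is satisfiable exactly when the sum of their Fourier expansions has minimum $-m$ on $[-1,1]^n$. Their proofs of this theorem and of its rounding guarantee at local minima use four lemmas and two inductions.

We prove both statements in one paragraph, by isolating a monomial of least degree. The proof uses no auxiliary lemma, induction, probability or differentiation. The same monomials give an exact test for local minimality. The simplification concerns the two statements together. For the equivalence alone, our proof is much simpler than the original, but it is not shorter than the classical coordinate argument credited to Rosenberg.

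## 1 Introduction

The Boolean satisfiability problem (SAT) asks whether a set of constraints on binary variables has a common solution. Applications often mix disjunctive clauses (`CNF`) with parity (`XOR`), cardinality (`CARD`) and not-all-equal (`NAE`) constraints. The solver `FourierSAT` [1] replaces each constraint by a multilinear polynomial and minimizes the sum over a solid cube. Its main theorem [1, Theorem 2] says that this relaxation is exact. Later work states weighted [2] and MaxSAT [3] versions.

The proof in [1] works clause by clause. An induction with several sign cases bounds each polynomial on the closed cube and on the open cube, and a second lemma treats the case of equality. A solver usually reaches only a local minimum, so [1] also shows that rounding such a point preserves its value. This takes two more lemmas and another induction.

One shorter way to the equivalence is probabilistic. The objective equals its own expectation under randomized rounding [1, Theorem 3]. This identity is used to prove a finite-domain version of the reduction in [4], and it serves as the definition of the objective in [5].

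Another way predates `FourierSAT`. A multilinear polynomial attains its minimum over a cube at a vertex, because its coordinates can be moved to endpoints one at a time. This fact is credited to Rosenberg [6]; see also [7]. For local minima, Christopher and Gretton [8] point out that multilinear polynomials are harmonic, so one can appeal to the maximum principle.

**Contributions.** We give one short argument for the reduction and for rounding at local minima. It applies to arbitrary constraints and arbitrary roundings, and it covers the weighted and MaxSAT versions. Section 4 compares it with the proofs above.

We also obtain a necessary and sufficient condition for a local minimum. It decides the degenerate cases that the gradient and Hessian tests of [1] leave open.

Isolating a lowest monomial is a standard device, related to the Newton polytope arguments for nonnegative polynomials [9]. Its closest ancestor here is the proof of [1, Lemma 3], which recentres the polynomial and builds a descent direction by recursion on the variables. We keep the recentring, replace the recursion by a single choice, and deduce the reduction from it.

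## 2 Notations and Preliminaries

### Formulas and Clauses

As in [1], $-1$ means `True` and $+1$ means `False`. A *clause* is any function $c:\{\pm1\}^n\to\{\pm1\}$, so all four constraint types above are included. A *formula* is a conjunction $f=c_1\wedge\dots\wedge c_m$. For $b\in\{\pm1\}^n$, let $u(b)$ be the number of clauses that $b$ violates.

### Fourier Expansions

For $S\subseteq[n]$, write $x^S=\prod_{i\in S}x_i$. A polynomial is *multilinear* if it is a linear combination of these monomials. Its *terms* are the summands with nonzero coefficient. Multilinearity is preserved by adding polynomials, by translating the variables, and by fixing some of them.

**Theorem 1** (Walsh-Fourier expansion [10]). *Each function $c:\{\pm1\}^n\to\mathbb R$ agrees on $\{\pm1\}^n$ with exactly one multilinear polynomial, denoted $\mathtt{FE}_c$.*

We need this theorem only to define the objective.

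## 3 The Reduction from a Single Monomial

### Statement and Proof

The *objective function* of $f$ is the multilinear polynomial $F_f=\sum_{j=1}^m\mathtt{FE}_{c_j}$. At a Boolean point, a satisfied clause contributes $-1$ and a violated clause contributes $+1$. Hence

$$F_f(b)=-m+2u(b)\qquad\text{for all } b\in\{\pm1\}^n. \tag{1}$$

**Definition 1** (Rounding). A coordinate $i$ of $a\in[-1,1]^n$ is *fractional* if $|a_i|<1$. A *rounding* of $a$ is any $b\in\{\pm1\}^n$ that agrees with $a$ on all coordinates that are not fractional.

**Definition 2** (Local minimum). A point $a\in[-1,1]^n$ is a *local minimum* of $F$ if $F(x)\ge F(a)$ for all $x\in[-1,1]^n$ sufficiently close to $a$.

**Theorem 2** (Reduction). *The formula $f$ is satisfiable if and only if*

$$\min_{x\in[-1,1]^n}F_f(x)=-m.$$

*Moreover, $F_f(b)=F_f(a)$ for every local minimum $a$ and every rounding $b$ of $a$.*

**Proof.** Let $a$ be a local minimum, and put

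$$P(y)=F_f(a+y)-F_f(a),$$

where $y$ is supported on the fractional coordinates of $a$. Then $P$ is multilinear, has no constant term, and is nonnegative for all small $y$ of any signs. Suppose that $P\ne0$, and take a term $\gamma y^S$ of least degree. Every other term contains a variable outside $S$. Setting the variables outside $S$ to zero therefore leaves just $\gamma y^S$. This monomial changes sign when one of its variables does, so it is negative at arbitrarily small points, a contradiction. Thus $P=0$, and $y=b-a$ gives $F_f(b)=F_f(a)$.

In particular, the global minimum, which exists by compactness, is attained at a Boolean point. By (1) it equals $-m+2\min_b u(b)$, and this is $-m$ exactly when $f$ is satisfiable. ∎

The proof also gives the MaxSAT version: every rounding of a global minimizer violates as few clauses as possible. The identity $P=0$ is what [1] calls *feasibility* of $a$.

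### The Local Landscape

Letting all coordinates move turns the argument into a characterization. For a multilinear $F$ and a point $a\in[-1,1]^n$, expand

$$F(a+y)-F(a)=\sum_{\emptyset\ne S\subseteq[n]}\gamma_S\,y^S. \tag{2}$$

**Definition 3** (Minimal and ascending sets). A nonempty set $S$ is *minimal at $a$* if $\gamma_S\neq0$ and $\gamma_T=0$ for all nonempty $T\subsetneq S$. It is *ascending* if it contains no fractional coordinate and $\gamma_S\prod_{i\in S}(-a_i)>0$.

**Theorem 3** (Local minima). *The point $a$ is a local minimum of $F$ if and only if every minimal set at $a$ is ascending. If a minimal set $S$ is not ascending, then $F(a')<F(a)$ for some $a'$ that is Boolean on $S$ and agrees with $a$ outside $S$.*

The proof is in the Appendix.

**Example 1.** Let $f=(x_1\oplus x_2)\wedge x_2$, so that $F_f=(1+x_1)x_2$. At $a=(-1,t)$, expansion (2) is $ty_1+y_1y_2$.

- For $t\ne0$, the only minimal set is $\{1\}$. It is ascending exactly when $t>0$.
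- For $t=0$, the only minimal set is $\{1,2\}$. It contains a fractional coordinate.

So $(-1,t)$ is a local minimum exactly when $t>0$.

## 4 Why a Single Monomial?

The table lists what each approach needs for the two assertions of Theorem 2.

| Approach | For the equivalence | Additional work for local minima |
|---|---|---|
| Original [1] | Inductive range bound and its equality case | Inductive saddle lemma and a first-order argument |
| Randomized rounding [1, 4] | Product measure and the expectation identity | Rescale to a small box, then extend constancy to the face |
| Coordinate moves [6, 7] | An iteration over the coordinates | Work in a small box, then extend constancy to the face |
| Harmonicity [8] | Strong maximum principle on a face | None |
| This paper | One term of least degree | None |

The entries for the three middle rows describe how those methods yield Theorem 2. The cited works do not all carry out these steps.

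The closest competitor is the coordinate argument, which we recall in full. The objective is affine in each variable. Moving each coordinate in turn to its better endpoint therefore reaches a vertex without increasing the value, and (1) finishes the proof. For the bare equivalence, we do not claim to have improved on this.

That iteration does not directly prove the second assertion, because a move can destroy local minimality. In Example 1, the local minimum $(-1,\tfrac12)$ has the rounding $(-1,-1)$, which is not a local minimum. The monomial argument uses minimality only at the original point, so local and global minima need the same proof.

The argument also uses nothing about the objective except multilinearity until it invokes (1). It therefore gives all four lemmas in the main text of [1].

- **Lemma 1.** Apply it to $\mathtt{FE}_c$ and $-\mathtt{FE}_c$. Both extrema are attained at vertices, so $|\mathtt{FE}_c|\le1$ on the cube. Equality at an interior point forces $\mathtt{FE}_c$ to be constant.
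- **Lemmas 2 and 4.** These are the identity $P=0$, at a global minimum of $\mathtt{FE}_c$ and at a local minimum of $F_f$ respectively.
- **Lemma 3.** With all variables free, the isolated monomial takes both signs. Every critical point of a nonconstant multilinear polynomial is thus a saddle point.

## 5 A Monomial-Based Test for Local Minima

Theorem 3 gives the following procedure.

**Algorithm 1.** Input: a formula $f$ and a rational point $a\in[-1,1]^n$.

1. Compute expansion (2) for $F_f$ and list its minimal sets.
2. If all of them are ascending, report that $a$ is a local minimum.
3. Otherwise, return the better point $a'$ constructed in the proof of Theorem 3.

**Proposition 1.** *Suppose each clause is given by a truth table on at most $k$ variables. Then Algorithm 1 runs in time polynomial in $n$, $m$, $2^k$ and the bit length of $a$.*

**Example 2.** Let $f$ be the single cardinality constraint requiring all of $x_1,x_2,x_3$ to be `True`. Then

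$$F_f=1-\tfrac14(1-x_1)(1-x_2)(1-x_3).$$

At $a=(1,1,1)$ both the gradient and the Hessian vanish, so second-order information is inconclusive. Expansion (2) is $\tfrac14y_1y_2y_3$, and $\{1,2,3\}$ is not ascending. Algorithm 1 returns the solution $(-1,-1,-1)$.

### Weighted Case

For real weights $w_j$, let $F_{f,w}=\sum_j w_j\mathtt{FE}_{c_j}$. This polynomial is multilinear, so the rounding assertion holds with the same proof. Equation (1) becomes

$$F_{f,w}(b)=-\sum_jw_j+2\sum_{j:\,c_j(b)=1}w_j .$$

For positive weights, it follows that $f$ is satisfiable exactly when $\min F_{f,w}=-\sum_jw_j$. Positivity cannot be dropped: the formula $x_1\wedge\neg x_1$ with weights $1$ and $0$ attains this value.

## 6 Conclusion and Future Directions

A single term of least degree shows both that the `FourierSAT` relaxation is exact and that its local minima can be rounded arbitrarily. The minimal terms together determine which points are local minima. We leave two questions open.

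- **Long constraints.** Proposition 1 is exponential in the clause length. For which families of long `XOR` and `CARD` constraints can the test be run in polynomial time?
- **Finite precision.** The test must decide whether coefficients vanish exactly. A quantitative version would be needed for floating-point solvers.

## References

[1] A. Kyrillidis, A. Shrivastava, M. Y. Vardi and Z. Zhang. FourierSAT: A Fourier expansion-based algebraic framework for solving hybrid Boolean constraints. *AAAI*, 2020. arXiv:1912.01032.

[2] A. Kyrillidis, M. Y. Vardi and Z. Zhang. On continuous local BDD-based search for hybrid SAT solving. *AAAI*, 2021. arXiv:2012.07983.

[3] Z. Zhang, S. Wu Fung, A. Kyrillidis, S. Osher and M. Y. Vardi. Thinking out of the box: Hybrid SAT solving by unconstrained continuous optimization. arXiv:2506.00674, 2025.

[4] FourierCSP: Differentiable constraint satisfaction problem solving by Walsh-Fourier expansion. arXiv:2510.04480, 2025, Appendix A.3.

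[5] N. Karalias, S. Peltonen, N. Kostin and S. Jegelka. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.

[6] I. G. Rosenberg. 0-1 optimization and non-linear programming. *RAIRO Recherche opérationnelle*, 6(V2):95–97, 1972.

[7] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[8] C. J. Christopher and C. Gretton. A study of parallel continuous local search. arXiv:2606.06656, 2026.

[9] B. Reznick. Extremal PSD forms with few terms. *Duke Mathematical Journal*, 45:363–374, 1978.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014, Theorem 1.1.

## Appendix

### Proof of Theorem 3

Suppose that $S$ is minimal but not ascending. For every $x$ that agrees with $a$ outside $S$, expansion (2) reduces to

$$F(x)-F(a)=\gamma_S\prod_{i\in S}(x_i-a_i). \tag{3}$$

Let $a'$ agree with $a$ outside $S$. Inside $S$, put $a_i'=-a_i$ on the coordinates that are not fractional, and choose $a_i'\in\{\pm1\}$ on the fractional ones. Every factor in (3) is then nonzero at $x=a'$.

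- If $S$ contains a fractional coordinate, its two choices give opposite signs in (3). Take the one that makes (3) negative.
- Otherwise (3) equals $2^{|S|}\gamma_S\prod_{i\in S}(-a_i)$, which is negative because $S$ is not ascending.

Thus $F(a')<F(a)$. By (3), for $0<t\le1$,

$$F\big(a+t(a'-a)\big)-F(a)=t^{|S|}\big(F(a')-F(a)\big)<0,$$

so $a$ is not a local minimum.

Conversely, suppose that every minimal set is ascending. Each $T$ with $\gamma_T\ne0$ contains a minimal set; assign $T$ to one of them. Grouping the terms of (2) accordingly gives

$$F(a+y)-F(a)=\sum_{S\text{ minimal}}\gamma_S\,y^S\,\big(1+r_S(y)\big),$$

where each $r_S$ is a polynomial with $r_S(0)=0$. If $a+y\in[-1,1]^n$, then $y_i=-a_i|y_i|$ whenever $|a_i|=1$. Hence $\gamma_Sy^S\ge0$ for every ascending $S$. For small $y$, all the factors $1+r_S(y)$ are positive, so the sum is nonnegative. ∎

### Proof of Proposition 1

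For a clause $c$ on a set $V$ of at most $k$ variables,

$$\mathtt{FE}_c(x)=\sum_{b\in\{\pm1\}^V}c(b)\prod_{i\in V}\frac{1+b_ix_i}{2},$$

since the right side is multilinear and agrees with $c$ at Boolean points. Substituting $x=a+y$ and expanding in $y$ produces at most $4^k$ summands, each with a rational coefficient of polynomial bit length. After collecting terms over all clauses, at most $m2^k$ sets have $\gamma_S\ne0$. Pairwise comparison finds the minimal ones. Testing each of them and constructing $a'$ require only comparisons and sign computations. ∎
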